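# On the minimax regret of continual single-index learning with $N$ indices per task

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continual single-index learning, a sequence of tasks shares one index and each task has its own link function. The Monte Carlo strategy of Mai (2021) predicts with $N$ indices per task, but its update uses the loss of every index. We study the regret that is possible when each of $T$ tasks is accessed only through the $N$ indices that are run on it. We show that Mai's bound can still be attained, and that its term $N^{-1/2}$ is then optimal up to a logarithm. We also find how fast more tasks can compensate for few indices. For regression in a fixed dimension $d\ge N+2$, the minimax rate is $T^{-1/(d-N)}$ up to powers of $\log T$. For classification in high dimension, it is $(\log T)^{-3/2}$ up to powers of $\log\log T$.

## 1 Introduction

In continual learning, tasks arrive one after another and the learner tries to reuse what they have in common. Alquier, Mai and Pontil [2] proposed the EWA-LL procedure, which puts exponential weights on a shared representation. Mai [16] applied it to predictors $h_t(\theta^\top x)$, with a common index $\theta\in\mathbb R^d$ and task-specific links $h_t$. Since the within-task algorithm cannot be run for all indices, [16, Corollary 1] considers a version, MC-EWA, that draws $N$ of them. Its regret is at most of order
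$$
\beta(n)+\frac{d\log(dT)}{\sqrt T}+\sqrt{\frac{\log T}{N}},\tag{1}
$$
where $\beta(n)$ is the within-task regret on $n$ points.

However, the update step of MC-EWA still involves the loss of the indices that were not drawn. In this paper, we ask how far (1) can be improved by strategies that use only $N$ indices per task, both to predict and to update. This is also the situation when the representation is applied at acquisition and the raw inputs are discarded.

We give three answers. First, (1) remains attainable, and its last term cannot be improved by more than logarithmic factors. Second, for classification in high dimension with few indices, the minimax regret decreases like $(\log T)^{-3/2}$. Third, for regression in fixed dimension it decreases like $T^{-1/(d-N)}$, so the rate $T^{-1/2}$ survives exactly when $N\ge d-2$. The lower bounds allow arbitrary predictions and unlimited computation.

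The best earlier guarantees that we know for this setting come from treating indices as bandit arms. This gives $T^{-1/(d+1)}$ for $N=1$ [15], and $T^{-1/(d-N+2)}$ with feedback graphs [1], up to logarithms. In high dimension, a sparse net gives $\sqrt{\log d/\log T}$. We improve each exponent by using the projected data themselves and not only their loss. Related limits are known for learning from a few attributes [7], from noisy inputs [11] and from erased inputs [21]. Those works have neither freely chosen projections nor links that change with the task.

Several ingredients are borrowed. Periodic functions of a Gaussian projection are a standard hard instance [5, 18, 19]. Lemma 2 applies the rank argument of Russo and Van Roy [17] at several scales, together with the minimax reduction used in [6]. See [9, 14] for other uses of chaining under partial feedback. Estimating a loss through a polynomial approximation goes back at least to [11], and the recursion (7) is inspired by variable-time amplitude amplification [3]. The main new tools are Propositions 3 and 4, which give analytic substitutes for the loss of the *best* link.

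Section 2 describes the setting and Section 3 states the regret bounds. Section 4 presents the within-task results. Section 5 is a discussion, and the longer proofs are gathered in Section 6.

## 2 Continual single-index setting

### 2.1 Setting

There are $T\ge3$ tasks. Task $t$ is a sequence $\mathcal S_t=((x_{t,i},y_{t,i}))_{i\le n}$ in $\mathbb R^d\times\mathcal Y$, and all the data are fixed in advance. The learner outputs $\hat y_{t,i}\in[-1,1]$ before it sees $y_{t,i}$. We use the assumptions of [16] with normalized constants.

**Assumption 1.** The inputs satisfy $\|x_{t,i}\|_2\le1$. The set of indices is $\Theta=\{\theta:\|\theta\|_1=1\}$, and $\mathcal H$ is the set of $1$-Lipschitz functions $\mathbb R\to[-1,1]$.

**Assumption 2.** For each $y$, the loss $\ell(\cdot,y):[-1,1]\to[0,2]$ is convex and $1$-Lipschitz.

The compound regret is
$$
\mathcal R=\frac1{nT}\sum_{t,i}\ell(\hat y_{t,i},y_{t,i})-\inf_{\theta\in\Theta}\frac1T\sum_t\inf_{h_t\in\mathcal H}\frac1n\sum_i\ell\big(h_t(\theta^\top x_{t,i}),y_{t,i}\big).
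$$
We single out two cases, both with $\ell(a,y)=|a-y|$. In *regression*, $\mathcal Y=[-1,1]$. In *classification*, $\mathcal Y=\{-1,1\}$, so $\ell(a,y)=1-ay$ is twice the error probability of a randomized label with mean $a$.

The letters $c,C$ denote positive universal constants, and $c_d,C_d$ depend only on $d$. Their values may change between occurrences. We write $[a]$ for the projection of $a\in\mathbb R$ on $[-1,1]$.

### 2.2 Strategies that run $N$ indices per task

An *$N$-index strategy* is a randomized strategy that proceeds as follows on task $t$.

1. It chooses $\theta_t^{(1)},\dots,\theta_t^{(N)}\in\Theta$ from its past observations.
2. For $i=1,\dots,n$, it observes $(\theta_t^{(j)\top}x_{t,i})_{j\le N}$, predicts $\hat y_{t,i}$, and observes $y_{t,i}$.

The prediction may be any function of the observations so far. The minimax regret $\mathcal R_N^*$ is the infimum, over these strategies, of the supremum of $\mathbb E\mathcal R$ over the data. For $N=d$ we recover the full-information setting of [16].

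## 3 Regret bounds

Assumptions 1 and 2 are in force throughout.

### 3.1 The Monte Carlo term

A standard random projection shows that (1) is attainable.

**Proposition 1.** *We have $\mathcal R_N^*\le C\big(n^{-1/2}+\sqrt{d\log(T)/T}+N^{-1/2}\big)$.*

*Proof.* Draw $\sigma_1,\dots,\sigma_N$ independently and uniformly in $\{-1,1\}^d$, and always choose the indices $\sigma_j/d$. The learner then knows $\tilde x=N^{-1}\sum_j\sigma_j\sigma_j^\top x$. This is unbiased, and $\mathbb E(\theta^\top\tilde x-\theta^\top x)^2\le3/N$ for $\theta\in\Theta$. Run exponential weights over a $1/T$-net of $\Theta$, applying Proposition 2 to the features $[\theta^\top\tilde x]$ within each task. Replacing $x$ by $\tilde x$ increases the expected loss of a fixed comparator by at most $\sqrt{3/N}$. ∎

**Theorem 1.** *Put $\lambda=\log(NT)$ and $\mu=\lambda+\min\{\log n,\,N\log(2N)\}$. If $d\ge16N+C\lambda$, then in classification, and hence in regression,*
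$$
\mathcal R_N^*\ge\frac{c}{\sqrt{\lambda\mu(N+\mu)}} .
$$

Since $\lambda\le\mu\le\log(nNT)$, the Monte Carlo term cannot be avoided.

**Corollary 1.** *In both cases, if $\log(nNT)\le N\le cd$, then $\mathcal R_N^*\ge c/(\sqrt N\log(nNT))$.*

### 3.2 Bounds in high dimension

For small $N$, the power of the logarithm in Theorem 1 is the right one.

**Theorem 2.** *In classification, assume that $N\log(2N)\le\log T$ and $C\log T\le d\le\sqrt T$. Then, for every $n$,*
$$
c\Big(\frac1{\sqrt n}+\frac1{(\log T)^{3/2}}\Big)\le\mathcal R_N^*\le C(\log\log T)^6\Big(\frac1{\sqrt n}+\frac1{(\log T)^{3/2}}\Big).
$$
*The upper bound is attained with one index per task.*

**Remark 1.** The bound (1) is itself vacuous when $d>\sqrt T$. As an example of Theorem 2, take $N=1$, $d=\lceil1/\epsilon\rceil$ and $n$ large. Then $\exp(\epsilon^{-2/3+o(1)})$ tasks are necessary and sufficient for regret $\epsilon$. With full information, polynomially many suffice.

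### 3.3 Bounds in fixed dimension

**Theorem 3.** *Let $1\le N\le d-2$. For every loss satisfying Assumption 2 and every $n$,*
$$
\mathcal R_N^*\le\frac3{\sqrt n}+C_d(\log T)^8\,T^{-1/(d-N)} .
$$
*In regression, for every $n$,*
$$
\mathcal R_N^*\ge\frac c{\sqrt n}+\frac{c_d}{\log T}\,T^{-1/(d-N)} .
$$

**Remark 2.** In dimension $3$, a single index per task already gives the rate $T^{-1/2}$ of [16], up to logarithms. The reduction to Lipschitz bandits gives $T^{-1/4}$.

## 4 Within-task algorithms and smooth task losses

Fix the labels $y_1,\dots,y_n$ of a task. For $z\in\mathbb R^n$, put
$$
\Phi(z)=\inf_{h\in\mathcal H}\frac1n\sum_i\ell(h([z_i]),y_i).
$$
If $X$ is the matrix with rows $x_i^\top$, the best link for the index $\theta$ has loss $\Phi(X\theta)$. Note that $|\Phi(z)-\Phi(z')|\le\|z-z'\|_1/n$. The first result is standard.

**Proposition 2.** *There is an online algorithm whose average loss on any $(z_i,y_i)_{i\le n}$ with $z\in[-1,1]^n$ is at most $\Phi(z)+3/\sqrt n$.*

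*Proof.* Consider the Hilbert space of real functions $h(z)=\sum_{k\in\mathbb Z}c_ke^{\mathrm i\pi kz/2}$ with $\|h\|^2=\sum_k(1+k^2)|c_k|^2$. Evaluation at a point has norm at most $2$. By reflection and Parseval's identity, each $h\in\mathcal H$ agrees on $[-1,1]$ with an element of norm at most $\sqrt2$. Run online gradient descent on the convex $1$-Lipschitz loss $a\mapsto\ell([a],y)+|a-[a]|$, and predict $[a]$. Fact (F1) in Section 6 gives the bound. ∎

To learn about indices that were not run, we need more regularity in $\theta$ than $\Phi(X\theta)$ has. We cannot smooth in $\theta$, since this would require unobserved projections. We therefore smooth in $z$, with bounds that do not depend on $n$.

**Proposition 3.** *For each integer $l\ge1$ there is $\Phi_l:\mathbb R^n\to\mathbb R$, depending only on the labels, such that $|\Phi_l-\Phi|\le Cl^22^{-l}$. Moreover, for each $z\in\mathbb R^n$, the map $w\mapsto\Phi_l(z+w)-\Phi_l(z)$ has a holomorphic extension, bounded by $1$, to $\{w\in\mathbb C^n:\|w\|_\infty<\rho_l\}$, where $\rho_l=c2^{-l}/l^3$.*

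High dimension requires a stronger property. We say that $G:\mathbb R^n\to\mathbb R$ has *type $\Omega$* if it has an entire extension with $|G(z)|\le C_G\exp(\Omega\|\operatorname{Im}z\|_\infty)$ for some constant $C_G$.

**Proposition 4.** *In classification, let $L\ge2$ be an integer and $\epsilon=2^{-L}$. There are an online algorithm and, for each label sequence, a function $G:\mathbb R^n\to[-2,2]$ of type $CL^4/\epsilon$ such that, for all $z\in[-1,1]^n$,*
$$
1-\Phi(z)-C\epsilon\;\le\;G(z)\;\le\;\frac1n\sum_iy_i\hat y_i+\epsilon+\frac{CL}{\sqrt n},
$$
*where $\hat y_i\in[-1,1]$ are the predictions of the algorithm on $(z_i,y_i)_{i\le n}$.*

## 5 Discussion and Conclusion

The rate $T^{-1/2}$ in [16] depends on access to the indices that were not run. Without this access, the Monte Carlo term is essentially optimal, and we have determined how fast additional tasks reduce it.

Our upper bounds are statistical results. The strategy of Theorem 3 comes from a minimax argument, and no computational efficiency is claimed. We leave open the upper bound of Theorem 2 for regression, the lower bound of Theorem 3 for classification, and the exact rate for $N=d-1$.

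## 6 Proofs

We use the following known facts. Other notation is local to each subsection.

- **(F1)** [20] Consider $n$ convex $M$-Lipschitz losses on a closed convex subset of a Hilbert space that contains $0$. Projected gradient descent, tuned for a radius $R$, has average regret at most $RM/\sqrt n$ against all points of norm at most $R$.
- **(F2)** [10, Theorem 2.2] On a finite set $A$ with payoffs in $[-\Gamma,\Gamma]$, exponential weights tuned for $T$ has cumulative regret at most $\Gamma\sqrt{2T\log|A|}$ at all times up to $T$.
- **(F3)** [4] If $f$ is entire of exponential type $\Omega$ and $|f|\le M$ on $\mathbb R$, then $|f'|\le\Omega M$ on $\mathbb R$ and $|f(z)|\le Me^{\Omega|\operatorname{Im}z|}$ on $\mathbb C$.
- **(F4)** For $k\ge1$ there is a polynomial $\psi_k$ of degree less than $k$ with $\big|x\psi_k(x)-|x|\big|\le C/k$ on $[-1,1]$. This is Jackson's theorem [13] for $|x|$, after subtracting the constant term.

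### 6.1 Proof of the lower bounds

Take $x_{t,i}=0$ and independent fair labels in $\{-1,1\}$. Comparing with the constant links $\pm1$ gives $\mathcal R_N^*\ge\mathbb E|\sum_iy_{1,i}|/n\ge c/\sqrt n$. All the other terms come from one construction.

**Lemma 1.** *Let $N<m\le d$, $r,\tau\in(0,1)$ and $k,\Lambda\ge1$. Let $u$ be a random unit vector in $\mathbb R^m$ with $\|u\|_1\le\sqrt k$, such that $\mathbb P(\operatorname{dist}(u,V)<r)\le\tau/T$ for every subspace $V$ of dimension $N$. Put*
$$
\omega=\frac{\sqrt{2\Lambda}}r,\qquad K=\min\big\{n,\lceil4\tau^{-2}(3\omega^2)^{N/2}\rceil\big\},\qquad b=\frac r{4\sqrt{k\Lambda(m+\Lambda)}},
$$
*and assume that $KT\le\tau e^\Lambda$. Then for each $B\in[b,1]$ there are random data, with labels $\pm B$, on which every $N$-index strategy has $\mathbb E\mathcal R\ge b/4-9B\tau$ under the absolute loss.*

*Proof.* **The data.** We use only the first $m$ coordinates. Draw $u$ once. For each task, draw independent centres $\xi_1,\dots,\xi_K\sim\mathcal N(0,I_m)$ and signs $s_j$ with $\mathbb E[s_j\mid\xi_j,u]=\cos(\omega u^\top\xi_j)$. If $K=n$, point $i$ uses centre $i$. Otherwise each point uses an independent uniformly chosen centre, which limits what a long task can reveal. A point with centre $j$ is
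$$
x=(\xi_j+Z/\omega)/R,\qquad y=Bs_j,\qquad R=2\sqrt m+\sqrt{2\Lambda}.
$$
Here $Z$ is a fresh $\mathcal N(0,I_m)$ vector conditioned on $\|Z\|_2^2\le2m$, an event of probability at least $1/2$.

If some centre has norm above $\sqrt m+\sqrt{2\Lambda}$, replace all inputs by $0$. Then $\|x\|_2\le1$ always holds. By Gaussian concentration, this replacement has probability at most $KTe^{-\Lambda}\le\tau$. We first analyse the data without it, extending the strategy arbitrarily to large inputs.

**The comparator.** Take $\theta=u/\|u\|_1$ and, in every task, $h(z)=b\cos(\omega R\|u\|_1z)$. Since $R\le\sqrt{6(m+\Lambda)}$, we have $h\in\mathcal H$. Write $s_{t,i}=y_{t,i}/B$ and
$$
U=\frac1{nT}\sum_{t,i}s_{t,i}\frac{h(\theta^\top x_{t,i})}b,\qquad W=\frac1{nT}\sum_{t,i}s_{t,i}[\hat y_{t,i}/B].
$$
Both lie in $[-1,1]$. We have $|a-Bs|\ge B-Bs[a/B]$, with equality when $|a|\le B$. Hence $\mathcal R\ge bU-BW$. As $Z$ is symmetric and $\mathbb E(u^\top Z)^2\le1$,
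$$
\mathbb EU=\mathbb E\cos^2(\omega u^\top\xi_1)\;\mathbb E\cos(u^\top Z)\ge1/4 .
$$

**What the learner sees.** Let $V_t\subset\mathbb R^m$ be a subspace of dimension $N$ containing the restrictions of the chosen indices. Write $P_V$ for the orthogonal projection on $V$. The observations in task $t$ are generated from $O_t=(P_{V_t}\xi_j,s_j)_{j\le K}$ by a mechanism that does not involve $u$. Let $\mathbb P_0$ be the law under which all signs are fair and independent of everything else.

For fixed $u$ and $V$,
$$
\mathbb E[s_j\mid P_V\xi_j]=\cos(\omega u^\top P_V\xi_j)\exp\big(-\omega^2\operatorname{dist}(u,V)^2/2\big).
$$
So if $\operatorname{dist}(u,V_t)\ge r$, the two conditional laws of $O_t$ are within $Ke^{-\Lambda}$ in total variation. Couple the two experiments task by task, with the same $u$ and the same random seed. Under $\mathbb P_0$, $V_t$ is independent of $u$. The experiments therefore differ with probability at most $T(\tau/T+Ke^{-\Lambda})\le2\tau$, and $\mathbb EW\le\mathbb E_0W+4\tau$.

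**Memorizing the centres does not help.** If $K=n$, then $\mathbb E_0W=0$. Otherwise, let $q$ be the density of $P_{V_t}Z/\omega$ on $V_t$. Then $q\le2\varphi_{1/\omega}$, where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_N)$. Given $O_t$ and the past, each summand of $W$ has expectation at most $\int|K^{-1}\sum_js_jq(v-P_{V_t}\xi_j)|\,dv$. Taking second moments inside the integral gives
$$
\mathbb E_0W\le\frac2{\sqrt K}\int\Big(\Big(\frac{\omega^2}{4\pi}\Big)^{N/2}\varphi_{\sqrt{1+1/(2\omega^2)}}(v)\Big)^{1/2}dv=\frac{2(2\omega^2+1)^{N/4}}{\sqrt K}\le\tau .
$$

Finally, the replacement of large inputs changes $\mathbb EU$ and $\mathbb EW$ by at most $2\tau$ each. Thus $\mathbb E\mathcal R\ge b(1/4-2\tau)-7B\tau\ge b/4-9B\tau$. ∎

**Proof of Theorem 1.** Let $a\ge3$ be a constant to be chosen, and put
$$
\tau=(NT)^{-a},\quad k=\lceil8\log(T/\tau)\rceil,\quad m=k\lceil16N/k\rceil,\quad r=1/2 .
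$$
Then $16N\le m\le16N+k\le d$. Split the $m$ coordinates into $k$ equal blocks. Let $u=k^{-1/2}\sum_{i\le k}\varepsilon_ie_{j_i}$, where the $\varepsilon_i$ are fair signs and $j_i$ is uniform in block $i$, all independent.

Fix $V$ and let $M$ be the principal submatrix of $P_V$ on $j_1,\dots,j_k$. Then $0\preceq M\preceq I$ and $k\|P_Vu\|_2^2=\varepsilon^\top M\varepsilon$. With $g$ standard Gaussian,
$$
\mathbb E_\varepsilon e^{\varepsilon^\top M\varepsilon/4}=\mathbb E_g\mathbb E_\varepsilon e^{g^\top M^{1/2}\varepsilon/\sqrt2}\le\mathbb E_ge^{g^\top Mg/4}=\det(I-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}.
$$
Since $e^{x/2}\le1+x$ on $[0,1]$ and $\operatorname{tr}P_V=N$, independence gives $\mathbb Ee^{\operatorname{tr}M/2}\le e^{Nk/m}\le e^{k/16}$. By Markov's inequality,
$$
\mathbb P(\operatorname{dist}(u,V)<1/2)=\mathbb P(\|P_Vu\|_2^2>3/4)\le e^{-k/8}\le\tau/T .
$$

Next, $\log K\le\log n$, and also
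$$
\log K\le\log5+2a\lambda+\tfrac N2\log(24\Lambda)\le\log5+2a\lambda+\tfrac N2\log(24N)+\tfrac\Lambda2 .
$$
So $KT\le\tau e^\Lambda$ holds for $\Lambda=Ca\mu$. With this choice,
$$
b\ge ca^{-3/2}\big(\lambda\mu(N+\mu)\big)^{-1/2}\ge ca^{-3/2}(NT)^{-3},
$$
because $\lambda\le NT$ and $\mu\le(NT)^2$. For a large enough universal $a$, we get $\tau\le b/72$. Lemma 1 with $B=1$ gives $\mathbb E\mathcal R\ge b/8$. ∎

**Lower bound in Theorem 2.** Here $N$, $\lambda$ and $\mu$ are all at most $3\log T$. Apply Theorem 1. ∎

**Lower bound in Theorem 3.** Take $m=k=d$, $\tau=1/72$ and $u$ uniform on the Euclidean sphere. Then $\mathbb P(\operatorname{dist}(u,V)<r)\le C_dr^{d-N}$, so $r=c_dT^{-1/(d-N)}$ is admissible. We have $K\le C_d(\Lambda T)^{d}$, so $\Lambda=C_d\log T$ is admissible. Lemma 1 with $B=b$ gives $\mathbb E\mathcal R\ge b/8\ge c_dT^{-1/(d-N)}/\log T$. ∎

### 6.2 Proof of Proposition 3

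We compute the best link by bisection, and soften each minimum at a temperature proportional to the local mass of the data.

**Discretization.** Put $J=2^l$, $\delta=2/J$ and $u_j=-1+j\delta$ for $0\le j\le J$. A *path* is a sequence $a=(a_0,\dots,a_J)$ in $\{u_0,\dots,u_J\}$ with $|a_j-a_{j-1}|\le\delta$. Let $\sigma(t)=1/(1+e^{-t})$ and $\ell_i=\ell(\cdot,y_i)$. For $1\le j\le J$, define
$$
E_j(v,v';z)=\frac1n\sum_i\big(\ell_i(v')-\ell_i(v)\big)\sigma\Big(\frac{z_i-u_j}\delta\Big),\qquad\tau_j(z)=\frac\delta n\sum_i\sigma'\Big(\frac{z_i-u_j}\delta\Big).
$$
Put $E(a;z)=\frac1n\sum_i\ell_i(a_0)+\sum_jE_j(a_{j-1},a_j;z)$. Then $E(a;z)=\frac1n\sum_i\mathbb E\,\ell_i(h_a(z_i+\delta\xi))$, where $\xi$ is standard logistic and $h_a(v)=a_0+\sum_j(a_j-a_{j-1})\mathbf 1\{v\ge u_j\}$.

Rounding down the values $h(u_j)$ turns any $h\in\mathcal H$ into a path, and linear interpolation turns any path into some $h\in\mathcal H$. In both cases $|h_a(v)-h([v])|\le2\delta$. Since $\mathbb E|\xi|\le2$,
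$$
|\min_aE(a;z)-\Phi(z)|\le4\delta.\tag{2}
$$

**Soft minima.** For a dyadic block $I\subset\{1,\dots,J\}$, put $\tau_I=\sum_{j\in I}\tau_j$. As $\sigma'$ is a positive unimodal density, $0<\tau_I\le2\delta$. Let $S_\tau(v)=-\tau\log\sum_\iota e^{-v_\iota/\tau}$. Set $F_{\{j\}}=E_j$. For a block $I$ with halves $I'$ and $I''$, set
$$
F_I(v,v')=S_{\tau_I}\Big(\big(F_{I'}(v,\bar v)+F_{I''}(\bar v,v')\big)_{\bar v}\Big).
$$
Here $v,\bar v,v'$ range over the values that a path can take at the start, middle and end of $I$. Finally, with $I$ the whole block, define
$$
\Phi_l=S_{\tau_I}\Big(\big(\tfrac1n\textstyle\sum_i\ell_i(v)+F_I(v,v')\big)_{v,v'}\Big).
$$
Each soft minimum has at most $(J+1)^2\le e^{3l}$ terms, so it is within $3l\tau_I$ of the minimum. There are $l+1$ layers, so the total error is at most $6l(l+1)\delta$. With (2), this proves the first claim.

**One complex perturbation.** Let $v$ be a real vector with at most $e^{3l}$ entries and let $\tau>0$. Let $v',\tau'$ be complex, with $|v'_\iota-v_\iota|\le\alpha\tau$ and $|\tau'-\tau|\le\beta\tau$, where $\beta\le1/2$. Suppose that $s:=(\alpha+3l\beta)/(1-\beta)\le1/4$. We claim that $S$ extends holomorphically to these arguments, and that
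$$
|S_{\tau'}(v')-S_\tau(v)|\le(1+\beta)(s+2s^2)\tau.\tag{3}
$$
By shifting and scaling, assume that $\tau=1$ and $S_\tau(v)=0$. Then $p_\iota=e^{-v_\iota}$ is a probability vector, and $|v_\iota-v'_\iota/\tau'|\le(\alpha+\beta v_\iota)/(1-\beta)$. Hence, by Hölder's inequality,
$$
\Big|\sum_\iota e^{-v'_\iota/\tau'}-1\Big|\le e^{\alpha/(1-\beta)}\sum_\iota p_\iota^{1-\beta/(1-\beta)}-1\le e^s-1<1 .
$$
So the principal logarithm of the sum is holomorphic, and its modulus is at most $-\log(2-e^s)\le s+2s^2$. This proves (3).

**Induction over the layers.** For real $t$ and complex $|\zeta|\le1$, the formula $\sigma'(t)=1/(4\cosh^2(t/2))$ gives $|\sigma'(t+\zeta)|+|\sigma''(t+\zeta)|\le C\sigma'(t)$. Take $\beta=1/(200l^3)$ and $\|w\|_\infty<c\beta\delta$. Replacing $z$ by $z+w$ then changes both $E_j$ and $\tau_j$ by at most $\beta\tau_j(z)$.

Suppose that the outputs of layer $k$ change by at most $\alpha_k\tau_I(z)$, where $\alpha_0=\beta$. Temperatures are additive, so (3) applies to the next layer with $\alpha=\alpha_k$. As long as $s\le1/(4l)$, it allows us to take
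$$
\alpha_{k+1}=(1+1/l)(\alpha_k+3l\beta).
$$
This recursion gives $\alpha_k\le4(1+3l(l+1))\beta\le28l^2\beta$ for $k\le l+1$. Thus $s\le31l^2\beta/(1-\beta)\le1/(4l)$ holds at every layer. The change in $\Phi_l$ is at most $56l^2\beta\delta\le1$. ∎

### 6.3 Proof of the upper bound in Theorem 3

**Lemma 2.** *Let $A$ be a finite set of actions and $\zeta>0$. For $l\le L$, $a,b\in A$ and each task $\mathcal S$, let $\Delta_l(a,b;\mathcal S)\in[-B_l,B_l]$. Assume the following.*

1. *Playing $b$ on $\mathcal S$ reveals $\Delta_l(a,b;\mathcal S)$ for all $a$ and $l$.*
2. *Every function $b\mapsto\Delta_l(a,b;\mathcal S)$ is uniformly within $\zeta$ of a linear space of dimension $r_l\ge1$ that does not depend on $a$ or $\mathcal S$.*

*Then, for the losses $f(a;\mathcal S)=\sum_l\Delta_l(a,a;\mathcal S)$, some randomized strategy has expected average regret at most $C\sum_l\sqrt{r_l}\big(B_l\sqrt{\log|A|/T}+\zeta\big)$ on every sequence of $T$ tasks.*

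*Proof.* Round each $\Delta_l$ towards zero to a multiple of $\zeta$. This changes $f$ by at most $L\zeta$, and replaces $\zeta$ by $2\zeta$ in condition 2. Let the learner use only the rounded values. The game is now finite. By the minimax theorem, it suffices to treat a random sequence of tasks with known law.

Let $a^*$ be the best action in hindsight. At time $t$, condition on the past, let $p$ be the law of $a^*$, and play an independent $b\sim p$. Put
$$
M_l(a,b)=\mathbb E\Delta_l(a,b;\mathcal S_t)-\mathbb E[\Delta_l(a,b;\mathcal S_t)\mid a^*=a].
$$
The expected regret at time $t$ is $\sum_l\sum_ap_aM_l(a,a)$. Let $I_t$ be the mutual information between $a^*$ and the pair formed by $b$ and its feedback. Pinsker's inequality gives $\sum_{a,b}p_ap_bM_l(a,b)^2\le2B_l^2I_t$.

By condition 2, $M_l$ is entrywise within $4\zeta$ of a matrix $M'$ of rank at most $r_l$. Apply $\operatorname{tr}Q\le\sqrt{\operatorname{rank}Q}\,\|Q\|_F$ to $Q=(\sqrt{p_ap_b}\,M'(a,b))_{a,b}$. This gives
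$$
\sum_ap_aM_l(a,a)\le\sqrt{r_l}\big(B_l\sqrt{2I_t}+8\zeta\big).
$$
By the chain rule [12], $\sum_t\mathbb EI_t\le\log|A|$. The Cauchy–Schwarz inequality completes the proof. ∎

Put $D=d-N\ge2$. Let $L$ be the largest integer with $2^L\le T^{1/D}/\log^4T$. If $L<1$, the bound follows from $\mathcal R\le2$. Otherwise, let $A\subset\Theta$ be a Euclidean $1/T$-net with $\log|A|\le d\log(3T)$.

Write each $a\in A$ as $(w_a,s_av_a)$, where $w_a\in\mathbb R^{N-1}$, $s_a\in[0,1]$, and $v_a$ lies on the boundary of the cube $[-1,1]^{D+1}$. To play $b$, the learner chooses the indices $e_1,\dots,e_{N-1}$ and $(0,v_b)/\|v_b\|_1$. It then observes
$$
z(a,b)=X(w_a,s_av_b)\qquad\text{for every }a\in A .
$$
It predicts by applying Proposition 2 to $z(b,b)=Xb$. With $\Phi_0=0$, put $\Delta_l(a,b)=(\Phi_l-\Phi_{l-1})(z(a,b))$. Then condition 1 holds, $f(a)=\Phi_L(Xa)$, and we may take $B_l=Cl^22^{-l}$.

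For condition 2, partition the faces of the cube into at most $C_d\rho_l^{-D}$ cells of diameter at most $\rho_l/2$. While $v_b$ stays in one cell, $z(a,b)$ is affine in $v_b$ and moves by at most $\rho_l/2$ in the supremum norm. Expand $\Phi_l$ and $\Phi_{l-1}$ around one point of the cell, to degree $p=\lceil2\log_2T\rceil$. By Proposition 3 and Cauchy's estimate on a complex line, each error is at most $2^{-p}$. So condition 2 holds for the space of piecewise polynomials of degree at most $p$ in $v_b$, with
$$
\zeta=2T^{-2},\qquad r_l\le C_d(p/\rho_l)^D\le C_d(2^l\log^4T)^D\le C_dT .
$$
Since $D\ge2$, we have $2^{-l}\sqrt{r_l}\le C_dT^{1/2-1/D}\log^4T$ for $l\le L$. Lemma 2 therefore bounds the regret for $f$ by $C_dT^{-1/D}\log^8T$. The net, the approximation of $\Phi$ by $\Phi_L$ and the within-task algorithm add at most $1/T+CL^22^{-L}+3/\sqrt n$. ∎

### 6.4 Proof of Proposition 4

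Let $K$ be the probability density proportional to $(\sin(2t)/(2t))^{2L}$. It has type $4L$, and its normalizing factor is at most $C\sqrt L$. Hence
$$
K(t)\le\frac{C\sqrt L}{1+t^2},\qquad\int_{|t|>1}|t|K(t)\,dt\le C\epsilon.\tag{4}
$$
Put $K_l(t)=2^{l+1}K(2^{l+1}t)$ and
$$
\nu_l(u;z)=\frac1n\sum_iy_iK_l(u-z_i),\qquad G_0(z)=\sum_{l=1}^L2^{-l}\int_{-2}^2|\nu_l(u;z)|\,du\in[0,1].
$$

**The learner nearly attains $G_0$.** Predict $\hat y_i=\sum_l2^{-l}\int_{-2}^2g_l(u)K_l(u-z_i)\,du$, where $|g_l|\le1$. This prediction lies in $[-1,1]$. Update each $g_l$ by projected gradient ascent in $L_2[-2,2]$. Since $\|K_l\|_2^2\le C\sqrt L\,2^l$, fact (F1) gives
$$
\frac1n\sum_iy_i\hat y_i\ge G_0(z)-CL/\sqrt n.\tag{5}
$$

**No link does much better than $G_0$.** Fix $h\in\mathcal H$ and let $h_l$ be its truncation at $\pm(1-2^{-l})$. Then $h_0=0$ and $|h_l(v)-h_{l-1}(v')|\le\max\{2^{-l},|v-v'|\}$. Let $\xi_l\sim K_l$ be independent, and put $Z_l=\xi_l+\dots+\xi_L$ and $Z_{L+1}=0$. By (4), the function
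$$
f_l(v)=2^l\big(h_l(v)-\mathbb Eh_{l-1}(v+\xi_{l-1})\big)
$$
is bounded by $1+C\epsilon$. Telescoping gives $\sum_{l=1}^L2^{-l}\mathbb Ef_l(v+Z_l)=\mathbb Eh_L(v+\xi_L)$, which is within $C\epsilon$ of $h(v)$. Moreover,
$$
\mathbb Ef_l(v+Z_l)=\int\mathbb Ef_l(u+Z_{l+1})\,K_l(u-v)\,du .
$$
For $|v|\le1$, the region $|u|>2$ contributes at most $C\epsilon$. Take $v=z_i$, multiply by $y_i$ and average over $i$. Taking the supremum over $h$, we obtain
$$
1-\Phi(z)\le G_0(z)+C\epsilon.\tag{6}
$$

By (5) and (6), it remains to find $G$ of type $CL^4/\epsilon$ with $|G-G_0|\le\epsilon$ on $\mathbb R^n$. We will apply (F4) to $\nu_l$ after dividing it by the local mass of the data.

**An approximate reciprocal of the local mass.** The function $\kappa(t)=(\cosh1-\cos t)/(1+t^2)$ is entire and has type $1$. On the real line, $\frac12\le(1+t^2)\kappa(t)\le3$, so $\kappa(100t)\le6\kappa(t)$. Define functions of $(u,z)$ by
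$$
m_0=1,\qquad m_j=\frac{m_{j-1}}{100}+\frac1n\sum_i\kappa\big(100^j(u-z_i)\big).
$$
Then $1/100\le m_j/m_{j-1}\le7$ and, by induction, $\int_{-2}^2m_j\,du\le C(j+1)100^{-j}$.

There is a polynomial $P$ of degree $37$ with $xP(x)\in[\frac12,1]$ on $[a,b]=[\frac1{200},7]$. Indeed, with the Chebyshev polynomial $T_{38}$, take
$$
xP(x)=\frac34\bigg(1-\frac{T_{38}\big(\frac{b+a-2x}{b-a}\big)}{T_{38}\big(\frac{b+a}{b-a}\big)}\bigg).
$$
The denominator is at least $1+38^2\cdot2a/b>3$. Now define
$$
R_0=1,\qquad R_j=R_{j-1}\,P(R_{j-1}m_j).\tag{7}
$$
By induction, $R_{j-1}m_j\in[\frac1{200},7]$ and $R_jm_j\in[\frac12,1]$ for all real $(u,z)$. Types add under products, so $R_j$ has type $\Omega_j$ in $z$, where $\Omega_0=0$ and $\Omega_j=38\Omega_{j-1}+37\cdot100^j$. Thus $\Omega_j\le100^{j+1}$.

**The approximation.** Fix $l$ and let $j$ be the least integer with $100^j\ge2^{l+1}$. By (4), $|\nu_l|\le\gamma m_j$ with $\gamma=C\sqrt L\,2^l$. So $\nu_lR_j/\gamma\in[-1,1]$, and (F4) gives
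$$
\int_{-2}^2\Big|\nu_l\,\psi_k(\nu_lR_j/\gamma)-|\nu_l|\Big|\,du\le\frac{C\gamma}k\int_{-2}^2m_j\,du\le\frac{CL^{3/2}}k .
$$
Take $k=\lceil CL^32^{-l}/\epsilon\rceil$. Define $G$ by replacing each $|\nu_l|$ in $G_0$ with $\nu_l\psi_k(\nu_lR_j/\gamma)$. Then $|G-G_0|\le\epsilon$. Each integrand has type $CkL2^l\le CL^4/\epsilon$, with a constant that is uniform in $u$. Hence $G$ has this type too. ∎

### 6.5 Proof of the upper bound in Theorem 2

We may assume that $T$ is large. Choose $\epsilon=2^{-L}$ within a factor $2$ of $(\log\log T)^6(\log T)^{-3/2}$. Let $\Omega=CL^4/\epsilon\ge1/\epsilon$ be the type in Proposition 4, and let $k=\lceil\Omega^{2/3}\rceil\ge L$. Then
$$
kL\le CL^{11/3}\epsilon^{-2/3}=o(\log T).\tag{8}
$$
By rescaling, one index suffices to observe $X_t\theta$ for any chosen $\theta\in\mathbb R^d$. Let $G_t$ be the function of Proposition 4 for task $t$, and put $f_t(\theta)=G_t(X_t\theta)$. In the first two steps, we work on a known set of $m\le\epsilon^{-3}$ coordinates, with unit $\ell_1$-ball $B_1^m$.

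**Extrapolation from few indices.** We claim that there are a finite set $\Pi\subset\mathbb R^m$ and coefficients $c_\theta(\pi)$, not depending on the data, such that for all $t$ and all $\theta\in B_1^m$,
$$
\Big|f_t(\theta)-\sum_{\pi\in\Pi}c_\theta(\pi)f_t(\pi)\Big|\le4\epsilon,\qquad|\Pi|\le e^{CkL},\qquad|c_\theta(\pi)|\le e^{CkL}.\tag{9}
$$
Consider the entire functions on $\mathbb C^m$ with $|f(\theta)|\le C_fe^{\Omega\|\operatorname{Im}\theta\|_2}$, normed by the supremum on $\mathbb R^m$. Each $f_t$ is such a function, with norm at most $2$. By (F3) applied on lines, this is a Banach space on which the directional derivative satisfies $\|\partial_v\|\le\Omega\|v\|_2$. The operator $e^{\partial_v}$ is translation by $v$ and has norm $1$.

Round the coordinates of $\theta$ towards zero to multiples of $1/k$, and call the result $\theta_0$. There are at most $(2m+1)^k$ such points; they form the usual Maurey net [8]. The remainder $v=\theta-\theta_0$ has $\|v\|_1\le1$ and $\|v\|_\infty\le1/k$. So $\|\partial_v\|\le\Omega/\sqrt k\le k$. This balance is the source of the exponent $3/2$.

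Put $s=\epsilon/\Omega^2$ and $Q=\sum_jv_j(e^{s\partial_j}-I)/s$. Taylor's formula gives $\|Q-\partial_v\|\le s\Omega^2/2=\epsilon/2$. These operators commute, so $\|e^Q-e^{\partial_v}\|\le e^{\epsilon/2}-1\le\epsilon$. Also,
$$
\Big\|e^Q-\sum_{j\le7k}\frac{Q^j}{j!}\Big\|\le2^{-7k}e^{2\|Q\|}\le2^{-7k}e^{4k}\le2^{-k}\le\epsilon .
$$
Thus $\sum_{j\le7k}(Q^jf_t)(\theta_0)/j!$ is within $4\epsilon$ of $f_t(\theta)$. It is a combination of the values $f_t(\theta_0+s\alpha)$, where $\alpha\in\mathbb N^m$ and $\|\alpha\|_1\le7k$, with total absolute weight at most $e(2/s)^{7k}$. Over all $\theta_0$, there are at most $(2m+1)^{8k}$ such points. This proves (9).

**A strategy on known coordinates.** Let $A\subset B_1^m$ be a Euclidean $\epsilon$-net with $\log|A|\le m\log(3/\epsilon)$. Maintain exponential weights on $A$ for rewards $\hat f_t$ defined as follows.

- With probability $\epsilon$, draw $\pi$ uniformly from $\Pi$, observe $f_t(\pi)$, and set $\hat f_t(\theta)=|\Pi|c_\theta(\pi)f_t(\pi)/\epsilon$. Predict $0$ on this task.
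- Otherwise, draw $\theta$ from the weights, run the algorithm of Proposition 4 on $X_t\theta$, and set $\hat f_t=0$.

By (9), $\hat f_t$ has bias at most $4\epsilon$ and $|\hat f_t|\le e^{CkL}$. By (F2) and Proposition 4, the expected cumulative regret against $B_1^m$ on any fixed sequence of $T'\le T$ tasks is at most
$$
CT'(\epsilon+L/\sqrt n)+e^{CkL}\sqrt T.\tag{10}
$$

**Finding the coordinates.** Let $q_{t,j}=\frac1n\sum_i(e_j^\top x_{t,i})^2$, so that $\sum_jq_{t,j}\le1$. We maintain a set $H$ of coordinates, initially empty, and write $H_t$ for its value before task $t$. Each task is independently used for screening with probability $\epsilon$. On such a task, predict $0$, observe a uniformly chosen coordinate $j$, and add it to $H$ with probability $dq_{t,j}/(\epsilon^3T)$. This is at most $1$ because $d\le\sqrt T$.

A coordinate $j\notin H_t$ is thus added with probability $q_{t,j}/(\epsilon^2T)$, and it is added at most once. Hence
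$$
\mathbb E|H_{T+1}|\le\epsilon^{-2},\qquad\mathbb E\sum_tq_{t,j}\mathbf 1\{j\notin H_t\}\le\epsilon^2T\quad\text{for each }j.
$$
On the other tasks, run the preceding strategy on the coordinates in $H$, and restart it whenever $H$ changes. The screening tasks and the event $|H_{T+1}|>\epsilon^{-3}$ add at most $C\epsilon$ to $\mathbb E\mathcal R$.

Fix $\theta\in\Theta$. Restricting it to $H_t$ in task $t$ increases its expected average loss by at most
$$
\sum_j|\theta_j|\;\mathbb E\,\frac1T\sum_t\sqrt{q_{t,j}}\,\mathbf 1\{j\notin H_t\}\le\epsilon,
$$
by the Cauchy–Schwarz inequality. The screening does not depend on the other random choices. Conditionally on it, we may therefore apply (10) to each of the at most $\epsilon^{-3}+1$ runs. We obtain
$$
\mathbb E\mathcal R\le C\big(\epsilon+L/\sqrt n\big)+e^{CkL}/\sqrt T .
$$
By (8), the last term is at most $T^{-1/4}\le\epsilon$ for large $T$. Since $L\le C\log\log T$, the proof is complete. ∎

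## References

1. Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., Shamir, O.: Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput. 46 (2017)
2. Alquier, P., Mai, T.T., Pontil, M.: Regret bounds for lifelong learning. AISTATS (2017)
3. Ambainis, A.: Variable time amplitude amplification and quantum algorithms for linear algebra problems. STACS (2012)
4. Boas, R.P.: Entire Functions. Academic Press (1954)
5. Bruna, J., Regev, O., Song, M.J., Tang, Y.: Continuous LWE. STOC (2021)
6. Bubeck, S., Dekel, O., Koren, T., Peres, Y.: Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT (2015)
7. Bullins, B., Hazan, E., Koren, T.: The limits of learning with missing data. NIPS (2016)
8. Carl, B.: Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. Ann. Inst. Fourier 35 (1985)
9. Cesa-Bianchi, N., Gaillard, P., Gentile, C., Gerchinovitz, S.: Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT (2017)
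10. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
11. Cesa-Bianchi, N., Shalev-Shwartz, S., Shamir, O.: Online learning of noisy data with kernels. COLT (2010)
12. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
13. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)
14. Gouverneur, A., Rodríguez-Gálvez, B., Oechtering, T.J., Skoglund, M.: Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint (2024)
15. Kleinberg, R.: Nearly tight bounds for the continuum-armed bandit problem. NIPS (2004)
16. Mai, T.T.: On regret bounds for continual single-index learning. arXiv:2102.12961 (2021)
17. Russo, D., Van Roy, B.: An information-theoretic analysis of Thompson sampling. JMLR 17 (2016)
18. Shamir, O.: Distribution-specific hardness of learning neural networks. JMLR 19 (2018)
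19. Song, L., Vempala, S., Wilmes, J., Xie, B.: On the complexity of learning neural networks. NIPS (2017)
20. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. ICML (2003)
21. Learning with erasures. Preprint, arXiv:2612.39885
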